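# Iterated Optimal Stopping for a Portfolio Problem with Fixed and Proportional Transaction Costs: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

We consider an investor with utility $c^\gamma/\gamma$, $0<\gamma<1$, who holds a bank account and one stock following a geometric Brownian motion, may neither borrow nor sell short, and pays fixed and proportional transaction costs. Chancelier, Øksendal and Sulem showed that the value attainable with at most $n$ transactions is the $n$th term of a sequence of combined control and stopping problems. We give a short, self-contained proof of their theorem. The continuous-time dynamic programming principle is replaced by a finite backward induction and Fatou's lemma. The proof works for any filtration for which the driving process is a Brownian motion, and the discount rate need only be positive.

## 1. INTRODUCTION

The subject of this paper is the identity $v_n=V_n$, which is Theorem 3.4 of Chancelier, Øksendal and Sulem [4] and the basis of their numerical method. Here $V_n$ is the value of the portfolio problem of [11] when at most $n$ transactions are allowed, and $v_n$ is obtained by solving $n$ control and stopping problems in succession. The iteration goes back to Bensoussan and Lions [2].

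The proof in [4] starts from two theorems of Krylov [10] on the dynamic programming principle. It extends them to unbounded consumption rates, obtains the necessary growth bounds from a verification theorem, derives a supermartingale property, and builds controls from $\varepsilon$-continuation regions. A version of the identity for jump diffusions is Theorem 7.2 of [12]. A non-Markovian version, with bounded rewards and finitely many impulse sizes, is proved in [7] using Snell envelopes and reflected backward equations. The dynamic programming principle itself can also be approached by measurable selection [8], by regular conditional probabilities [5, 6] or, in a weak form, by covering arguments [1, 3].

Our proof uses none of these tools. Apart from basic integration theory, it needs only the strong Markov property of Brownian motion and Lebesgue's differentiation theorem.

Section 2 deals with a single control and stopping problem. We show that its value can be restarted at any stopping time from any random position (Theorem 2.2). For plans with finitely many steps and finitely many consumption levels, this is backward induction. A general plan is approximated by consuming, in each period of a grid, the average of the preceding period, rounded down. Postponing consumption cannot overdraw the account, and all rewards are nonnegative, so Fatou's lemma gives the only limit inequality that is required.

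Section 3 turns to the portfolio problem. In Subsection 3.2 we reduce the choice of a transaction to a countable set and obtain both inequalities between $v_n$ and $V_n$ from one formula. The condition $\delta>\gamma\alpha$ assumed in [4] is not used.

Several of the ideas are borrowed. Approximation by piecewise constant controls is Krylov's method [10], and it is used in [8] to compare different formulations of a control problem. Lagged averages are familiar from the construction of the Itô integral [9, Section 3.2]. Values indexed by a stopping time and a random position appear in [7], and semicontinuity replaces continuity in [3]. The chain of inequalities in part a) of the proof of Theorem 3.1 is that of [4]. What we add is that, in this model, a one-sided approximation of the rate makes continuity and growth estimates unnecessary, and that the resulting restart formula yields the whole theorem.

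Note that the argument relies on nonnegative rewards and linear dynamics. We do not revisit the results of [4] on viscosity solutions or its numerical scheme.

## 2. CONSUMPTION AND STOPPING FROM A RANDOM START

**2.1. The control and stopping problem.** Let $W$ be an $\{\mathcal F_t\}$-Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},P)$. The filtration may be larger than the one generated by $W$. We use the strong Markov property [9, Section 2.6] in the following form: if $\theta$ is a stopping time and $h>0$, then on $\{\theta<\infty\}$ the conditional law of $W(\theta+h)-W(\theta)$ given $\mathcal F_\theta$ is $N(0,h)$.

Fix $r>0$, $\delta>0$, $\alpha,\sigma\in\mathbb R$ and $\gamma\in(0,1)$, and put
$$U(c)=c^\gamma/\gamma,\qquad \mathcal S_+=[0,\infty)^2 .$$
Let LSC be the set of lower semicontinuous functions $\mathcal S_+\to[0,\infty]$. Stopping times and expectations may be infinite, and a reward collected at time $\infty$ is zero. Relations between random quantities are meant almost surely.

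A *rate* is a nonnegative progressively measurable process. This covers the measurable adapted rates of [4]: each of them has a progressively measurable modification [9, Proposition 1.1.12], which agrees with it $dt\otimes P$-a.e.

A *start* is a pair $(\theta,\zeta)$, where $\theta$ is a stopping time and $\zeta=(\zeta^1,\zeta^2)$ is $\mathcal F_\theta$-measurable with values in $\mathcal S_+$. The value of $\zeta$ on $\{\theta=\infty\}$ plays no role. Given a start and a rate $c$, the bank and stock holdings $Z=(X,Y)$ solve $dX=(rX-c)\,dt$ and $dY=\alpha Y\,dt+\sigma Y\,dW$ with $Z(\theta)=\zeta$. That is, for $t\ge\theta$,
$$
\begin{aligned}
X(t)&=e^{r(t-\theta)}\Big(\zeta^1-\int_\theta^t e^{-r(s-\theta)}c(s)\,ds\Big),\\
Y(t)&=\zeta^2\exp\Big\{\big(\alpha-\tfrac12\sigma^2\big)(t-\theta)+\sigma\big(W(t)-W(\theta)\big)\Big\}.
\end{aligned}\tag{2.1}
$$

A *plan* from $(\theta,\zeta)$ is a pair $(c,\tau)$, where $\tau\ge\theta$ is a stopping time, $c$ is a rate vanishing outside $[\theta,\tau)$, and $X$ stays nonnegative. The last requirement is the budget constraint
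$$\int_\theta^\infty e^{-r(s-\theta)}c(s)\,ds\le\zeta^1. \tag{2.2}$$
For $g\in\mathrm{LSC}$, the payoff of a plan is
$$J_g(c,\tau)=E\left[\int_\theta^\tau e^{-\delta t}U(c(t))\,dt+e^{-\delta\tau}g(Z(\tau))\right].$$
For $z\in\mathcal S_+$, we define
$$\mathcal Tg(z)=\sup\{J_g(c,\tau);\ (c,\tau)\text{ is a plan from }(0,z)\}. \tag{2.3}$$

**Lemma 2.1.** *If $g\in\mathrm{LSC}$, then $\mathcal Tg\in\mathrm{LSC}$.*

**Proof.** Up to null changes of the rate, the plans from $(0,(x,y))$ are the pairs $(xc,\tau)$, where $(c,\tau)$ is a plan from $(0,(1,1))$. If $(X,Y)$ is the state of the latter plan, then $(xX,yY)$ is the state of the former. Hence
$$\mathcal Tg(x,y)=\sup_{c,\tau}E\left[\int_0^\tau e^{-\delta t}U(xc(t))\,dt+e^{-\delta\tau}g\big(xX(\tau),yY(\tau)\big)\right],$$
where the supremum is over a set that does not depend on $(x,y)$. Each expectation is lower semicontinuous in $(x,y)$ by Fatou's lemma, and therefore so is the supremum. □

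**2.2. A restart theorem.** The next result is all that we need from dynamic programming.

**Theorem 2.2.** *Let $g\in\mathrm{LSC}$. For every start $(\theta,\zeta)$,*
$$\sup_{c,\tau}J_g(c,\tau)=E\big[e^{-\delta\theta}\,\mathcal Tg(\zeta)\big], \tag{2.4}$$
*where the supremum is over all plans from $(\theta,\zeta)$. The supremum is unchanged if we require that $\tau>\theta$ on $\{\theta<\infty\}$.*

For the proof, we introduce a grid. Given an integer $m\ge1$, put
$$h=1/m,\qquad A=\{0,h,2h,\dots,m\},\qquad t_j=\theta+jh .$$
For $N\ge1$, call a plan an *$N$-step plan* of mesh $h$ if $\tau\in\{t_1,\dots,t_N\}$ and, on each interval $[t_j,t_{j+1})$, the path of $c$ is constant with a value in $A$.

For a Borel function $f\colon\mathcal S_+\to[0,\infty]$, define
$$Qf(x,y)=\max_{a\in A,\ x_a\ge0}\left\{U(a)\int_0^he^{-\delta t}dt+e^{-\delta h}E\Big[f\big(x_a,\,ye^{(\alpha-\sigma^2/2)h+\sigma W(h)}\big)\Big]\right\}, \tag{2.5}$$
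where $x_a=e^{rh}x-a(e^{rh}-1)/r$. The maximum is over a finite set containing $a=0$. Thus $Qf$ and the smallest maximizer are Borel functions of $(x,y)$. Let
$$f_0=0,\qquad f_N=Q(g\vee f_{N-1}),\quad N\ge1. \tag{2.6}$$

**Lemma 2.3.** *For every start $(\theta,\zeta)$ and every $N\ge1$, the maximum of $J_g$ over the $N$-step plans of mesh $h$ is $E[e^{-\delta\theta}f_N(\zeta)]$.*

**Proof.** We use induction on $N$. To choose an $N$-step plan is to choose three things:

- the first rate $a$, which is $\mathcal F_\theta$-measurable, lies in $A$, and satisfies $X(t_1)\ge0$;
- the event $B=\{\tau>t_1\}\in\mathcal F_{t_1}$, which is empty if $N=1$;
- if $N>1$, an $(N-1)$-step plan from the start $(\theta',Z(t_1))$, where $\theta'=t_1$ on $B$ and $\theta'=\infty$ elsewhere.

By the induction hypothesis, the best payoff for given $a$ and $B$ is
$$E\left[\int_\theta^{t_1}e^{-\delta t}U(a)\,dt+e^{-\delta t_1}\big(g(Z(t_1))\mathbf 1_{B^c}+f_{N-1}(Z(t_1))\mathbf 1_B\big)\right].$$
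The best event is $B=\{\theta<\infty,\ f_{N-1}(Z(t_1))>g(Z(t_1))\}$, which is indeed empty when $N=1$. With this choice, the payoff is
$$E\left[\int_\theta^{t_1}e^{-\delta t}U(a)\,dt+e^{-\delta t_1}(g\vee f_{N-1})(Z(t_1))\right].$$
Condition on $\mathcal F_\theta$. By the strong Markov property and (2.5), this payoff is at most $E[e^{-\delta\theta}f_N(\zeta)]$. Equality holds when $a$ is the smallest maximizer in $Q(g\vee f_{N-1})(\zeta)$. □

**Lemma 2.4.** *For every plan $(c,\tau)$ from $(\theta,\zeta)$, there are $m^2$-step plans $(c_m,\tau_m)$ of mesh $1/m$, from the same start, such that*
$$J_g(c,\tau)\le\liminf_{m\to\infty}J_g(c_m,\tau_m).$$

**Proof.** We work on $\{\theta<\infty\}$. Let $\tau_m$ be the first grid point strictly after $\tau$, or $t_{m^2}=\theta+m$ if that is earlier. Put $c_m=0$ outside $[t_1,\tau_m)$. On each interval $[t_j,t_{j+1})\subset[t_1,\tau_m)$, let $c_m$ be the largest element of $A$ not exceeding
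$$\frac1h\int_{t_{j-1}}^{t_j}c(s)\,ds .$$
This average is $\mathcal F_{t_j}$-measurable, and $\{\tau_m>t_j\}=\{\tau\ge t_j\}\in\mathcal F_{t_j}$ for $j<m^2$. Hence $\tau_m$ is a stopping time and $c_m$ is a rate.

Since $r>0$, for each $j\ge1$ we have
$$\int_{t_j}^{t_{j+1}}e^{-rs}c_m(s)\,ds\le e^{-rt_j}\int_{t_{j-1}}^{t_j}c(s)\,ds\le\int_{t_{j-1}}^{t_j}e^{-rs}c(s)\,ds .$$
Summing over $j$ gives
$$\int_\theta^\infty e^{-rs}c_m(s)\,ds\le\int_\theta^\infty e^{-rs}c(s)\,ds. \tag{2.7}$$
So (2.2) holds for $c_m$, and $(c_m,\tau_m)$ is an $m^2$-step plan.

Now fix a path. By (2.2), $c$ is locally integrable. Let $t\in(\theta,\tau)$ be a Lebesgue point of $c$. For large $m$, the value $c_m(t)$ is within $h$ of the average of $c$ over an interval of length $h$ contained in $[t-2h,t]$. Therefore $c_m(t)\to c(t)$. If $t>\tau$, then $c_m(t)=0=c(t)$ for large $m$. Thus $c_m\to c$ a.e.

By Fatou's lemma and (2.7), the left-hand side of (2.7) converges to the right-hand side. On $\{\tau<\infty\}$ we also have $\tau_m\to\tau$. Formula (2.1) then shows that the state $Z_m$ of the $m$th plan satisfies $Z_m(\tau_m)\to Z(\tau)$ on this event. Since $g\in\mathrm{LSC}$,
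$$e^{-\delta\tau}g(Z(\tau))\le\liminf_{m\to\infty}e^{-\delta\tau_m}g(Z_m(\tau_m)).$$
The same inequality holds on $\{\tau=\infty\}$, where its left-hand side is zero. Fatou's lemma, applied first in $t$ to the running reward and then in $\omega$, completes the proof. □

**Proof of Theorem 2.2.** Let $F_m$ be the function $f_{m^2}$ of (2.6) for the mesh $1/m$. It does not depend on the start. Let $S$ be the supremum in (2.4), and let $S'$ be the supremum over the plans with $\tau>\theta$ on $\{\theta<\infty\}$. Every $N$-step plan has this property, so Lemmas 2.3 and 2.4 give
$$E[e^{-\delta\theta}F_m(\zeta)]\le S'\le S\le\liminf_{l\to\infty}E[e^{-\delta\theta}F_l(\zeta)]\qquad\text{for all }m .$$
Hence
$$S=S'=\lim_{m\to\infty}E[e^{-\delta\theta}F_m(\zeta)].$$
For the starts $(0,z)$, these relations say that
$$F_m\le\mathcal Tg\qquad\text{and}\qquad F_m\to\mathcal Tg\quad\text{pointwise on }\mathcal S_+. \tag{2.8}$$
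For a general start, (2.8) and Fatou's lemma show that the limit above equals $E[e^{-\delta\theta}\mathcal Tg(\zeta)]$. □

## 3. REDUCTION OF THE IMPULSE CONTROL PROBLEM

**3.1. The portfolio problem.** Fix $k>0$ and $\lambda\ge0$. A transaction of size $\xi\in\mathbb R$ moves the position $z=(x,y)$ to
$$\Gamma(z,\xi)=(x-k-\xi-\lambda|\xi|,\ y+\xi).$$

A *combined control* $w$ consists of a rate $c$, stopping times $0\le\tau_1\le\tau_2\le\dots$ tending to infinity, and real $\mathcal F_{\tau_j}$-measurable sizes $\xi_j$. We require that $\tau_j<\tau_{j+1}$ on $\{\tau_j<\infty\}$ for $j\ge1$.

Given an initial position $z\in\mathcal S_+$, put $\tau_0=0$ and $\zeta_0=z$. On $[\tau_j,\tau_{j+1})$ the state follows (2.1) from $(\tau_j,\zeta_j)$. We write $Z(\tau_{j+1}^-)$ for the value of this solution at $\tau_{j+1}$, and put
$$\zeta_{j+1}=\Gamma\big(Z(\tau_{j+1}^-),\xi_{j+1}\big).$$
The control is *admissible* if the state never leaves $\mathcal S_+$. Let $\mathcal W$ be the set of admissible controls, and let $\mathcal W_n$ be the subset on which $\tau_{n+1}=\infty$. Define
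$$J^w(z)=E\int_0^\infty e^{-\delta t}U(c(t))\,dt,\qquad V_n(z)=\sup_{w\in\mathcal W_n}J^w(z),\qquad V(z)=\sup_{w\in\mathcal W}J^w(z).$$

**3.2. The iteration.** As in [4], the intervention operator is
$$\mathcal Mf(z)=\sup\{f(\Gamma(z,\xi));\ \xi\ne0,\ \Gamma(z,\xi)\in\mathcal S_+\},\qquad\sup\varnothing=0,$$
and the iterates are
$$v_0=\mathcal T0,\qquad v_n=\mathcal T\mathcal Mv_{n-1},\quad n\ge1. \tag{3.1}$$
These are the functions (3.18) and (3.19) of [4]. Indeed, consumption after the stopping time does not affect the payoff, and for $g=0$ it is best never to stop.

We can now state the main result.

**Theorem 3.1.** *In the model of Subsections 2.1 and 3.1, the functions $v_n$ are well defined and belong to $\mathrm{LSC}$, and*
$$v_n(z)=V_n(z)\qquad\text{for all }z\in\mathcal S_+\text{ and all }n\ge0 .$$

We need one lemma about $\mathcal M$. Let $\mathcal N$ be the set of positions from which no cash can be raised:
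$$\mathcal N=\{(0,0)\}\ \text{ if }\lambda<1,\qquad\mathcal N=\{0\}\times[0,\infty)\ \text{ if }\lambda\ge1 .$$
Let $\mathcal H$ be the set of $f\in\mathrm{LSC}$ that vanish on $\mathcal N$. For $f\in\mathcal H$, let $f^\circ$ be equal to $f$ on the open quadrant $(0,\infty)^2$ and to $0$ on the rest of $\mathbb R^2$. Let $q_1,q_2,\dots$ be the nonzero rationals.

**Lemma 3.2.** (i) *For $f\in\mathcal H$ and $z\in\mathcal S_+$,*
$$\sup_i f^\circ(\Gamma(z,q_i))=\mathcal Mf(z)=\sup\{f(\Gamma(z,\xi));\ \xi\in\mathbb R,\ \Gamma(z,\xi)\in\mathcal S_+\}. \tag{3.2}$$

(ii) *The operators $\mathcal M$ and $\mathcal T$ map $\mathcal H$ into itself.*

**Proof.** (i) Both relations in (3.2) clearly hold with $\le$ in place of $=$. It remains to bound $f(\Gamma(z,\xi))$ by the first supremum when $\Gamma(z,\xi)=(x',y')\in\mathcal S_+\setminus\mathcal N$.

If $x'>0$, then $\Gamma(z,\eta)$ lies in the open quadrant for all $\eta>\xi$ close to $\xi$. If $x'=0$, then $y'>0$ and $\lambda<1$. In this case $\eta\mapsto\eta+\lambda|\eta|$ is strictly increasing, so $\Gamma(z,\eta)$ lies in the open quadrant for all $\eta<\xi$ close to $\xi$. In either case, let $\eta\to\xi$ from the appropriate side through nonzero rationals, and use the lower semicontinuity of $f$.

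(ii) The function $f^\circ$ is lower semicontinuous on $\mathbb R^2$, so $\mathcal Mf\in\mathrm{LSC}$ by (i). A feasible transaction from $(0,y)$ requires $\xi+\lambda|\xi|\le-k$ and $y+\xi\ge0$. This forces $\lambda<1$ and $y>0$. Hence no transaction is feasible from $\mathcal N$, and $\mathcal Mf=0$ there.

Next, $\mathcal Tf\in\mathrm{LSC}$ by Lemma 2.1. A plan from a point of $\mathcal N$ consumes nothing and stays in $\mathcal N$, so $\mathcal Tf=0$ there. □

**Proof of Theorem 3.1.** Put $v_{-1}=0$, so that $v_j=\mathcal T\mathcal Mv_{j-1}$ for every $j\ge0$. By Lemma 3.2(ii), all $v_j$ and $\mathcal Mv_j$ belong to $\mathcal H$.

Fix $n$ and $z$. For $w\in\mathcal W_n$ and $0\le j\le n+1$, define
$$R_j=E\left[\int_0^{\tau_j}e^{-\delta t}U(c(t))\,dt+e^{-\delta\tau_j}v_{n-j}(\zeta_j)\right].$$
Then $R_0=v_n(z)$ and $R_{n+1}=J^w(z)$. The number $R_j$ depends only on the first $j$ transactions and on the consumption before $\tau_j$.

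For $j\le n$, Theorem 2.2 with $g=\mathcal Mv_{n-j-1}$ gives
$$R_j=\sup_{c',\tau}E\left[\int_0^{\tau_j}e^{-\delta t}U(c(t))\,dt+\int_{\tau_j}^{\tau}e^{-\delta t}U(c'(t))\,dt+e^{-\delta\tau}\mathcal Mv_{n-j-1}(Z'(\tau))\right], \tag{3.3}$$
where $(c',\tau)$ runs over the plans from $(\tau_j,\zeta_j)$ and $Z'$ is the corresponding state.

a) Let $w\in\mathcal W_n$. The pair $(c\mathbf 1_{[\tau_j,\tau_{j+1})},\tau_{j+1})$ is one of the plans in (3.3). Moreover, by (3.2),
$$\mathcal Mv_{n-j-1}(Z(\tau_{j+1}^-))\ge v_{n-j-1}(\zeta_{j+1})\qquad\text{on }\{\tau_{j+1}<\infty\}.$$
Hence $R_0\ge R_1\ge\dots\ge R_{n+1}$. This proves that $v_n(z)\ge V_n(z)$.

b) Let $b<v_n(z)=R_0$. We construct a control one transaction at a time, keeping $R_j>b$. Suppose that $j\le n$ and that the control has been defined up to and including the $j$th transaction, is admissible so far, and satisfies $R_j>b$.

By Theorem 2.2, there is a plan $(c',\tau)$, with $\tau>\tau_j$ on $\{\tau_j<\infty\}$, for which the expectation in (3.3) exceeds $b$. By (3.2) and monotone convergence, this remains true when $\mathcal Mv_{n-j-1}(Z'(\tau))$ is replaced by
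$$\mu=\max_{i\le I}\,v_{n-j-1}^\circ\big(\Gamma(Z'(\tau),q_i)\big),$$
provided that the integer $I$ is large enough.

On the event $\{\tau<\infty,\ \mu>0\}\in\mathcal F_\tau$, put $\tau_{j+1}=\tau$ and let $\xi_{j+1}$ be the first maximizing $q_i$. The new position then lies in the open quadrant. Off this event, put $\tau_{j+1}=\infty$ and $\xi_{j+1}=0$. In both cases let $c=c'$ on $[\tau_j,\tau_{j+1})$.

Then $\tau_{j+1}$ is a stopping time, $\xi_{j+1}$ is $\mathcal F_{\tau_{j+1}}$-measurable, and the state stays in $\mathcal S_+$. Since $c'$ vanishes from $\tau$ on, $R_{j+1}$ is exactly the expectation with $\mu$ just considered. Thus $R_{j+1}>b$.

At the last step, $j=n$, we have $\mu=0$ and hence $\tau_{n+1}=\infty$. We have therefore constructed $w\in\mathcal W_n$ with $J^w(z)=R_{n+1}>b$. Since $b<v_n(z)$ was arbitrary, $V_n(z)\ge v_n(z)$. □

The convergence of the iteration, which is Lemma 3.1 of [4] combined with the theorem, follows at once.

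**Corollary 3.3.** *In the same model, $v_n\uparrow V$ pointwise on $\mathcal S_+$. The functions $V_n$ and $V$ do not depend on the filtered probability space carrying the $\{\mathcal F_t\}$-Brownian motion $W$.*

**Proof.** Clearly $V_n\le V_{n+1}\le V$. Given $w\in\mathcal W$, keep its first $n$ transactions and stop consuming at $\tau_{n+1}$. The resulting control belongs to $\mathcal W_n$, so
$$V_n(z)\ge E\int_0^{\tau_{n+1}}e^{-\delta t}U(c(t))\,dt .$$
The right-hand side increases to $J^w(z)$. Hence $v_n=V_n\uparrow V$.

By (2.5), (2.6) and (2.8), the operator $\mathcal T$ depends on the probability space only through the normal law. By (3.1), the same holds for each $v_n$, and hence for $V_n$ and $V$. □

**Remark 3.4.** Lower semicontinuity of $\mathcal Mf$ can fail if $f$ does not vanish on $\mathcal N$. For $f\equiv1$ and $\lambda<1$, the value $\mathcal Mf(0,y)$ is $0$ for $y<k/(1-\lambda)$ and $1$ otherwise. The continuity statement in Lemma 3.3(i) of [4] therefore needs a boundary condition of this kind. The iterates $v_n$ do vanish on $\mathcal N$, so the theorem is unaffected.
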